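# A Sharp Sparsity Threshold and a Statistical Query Gap for Average Partial Effects in Correlated Random Effects Probit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much sparsity is needed for $\sqrt n$-inference on the average partial effect (APE) in a correlated random effects probit or fractional probit model with a fixed number $T\ge2$ of periods. The model has one time-varying regressor, whose coefficient and within-unit changes are bounded away from zero. The index is bounded, and the polynomially many time-constant controls have an unknown, well-conditioned, bounded and sub-Gaussian distribution. Serial dependence is unrestricted. With approximate sparsity $k=n^a$ and $p=n^\zeta$ controls, where $1/2\le a<1$ and $\zeta>2a$, the minimax rate is $n^{-1/2}+(k/n)^{(T+2)/2}$ up to logarithms. Root-$n$ inference is possible if and only if $a<(T+1)/(T+2)$. Our optimal estimator uses exhaustive search. In contrast, statistical query procedures with polynomially many queries fail for $a>T/(T+1)$, and so do U-statistics with fixed kernels of order up to a multiple of $k^2/n$. A Lasso-based estimator succeeds below this smaller threshold. The main tool shows that a sparse projection of a bounded sub-Gaussian vector behaves, in its moments, like a normal scale mixture once its direction is nearly orthogonal to a family of low entropy.

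**JEL Classification:** C14, C23, C25, C55

**Keywords:** Correlated random effects probit; Partial effects; Minimax lower bounds; Higher-order orthogonality; Statistical queries

## 1 Introduction

A correlated random effects (CRE) probit model for a binary or fractional response specifies

$$\mathbb E(Y_{it}\mid W_i,V_i)=\Phi(W_{it}\beta+V_i\gamma),\qquad t=1,\dots,T,\quad i=1,\dots,n.\tag{1}$$

Here $W_{it}$ is a policy variable, and the $p$ time-constant controls in $V_i$ describe the conditional mean of the unobserved heterogeneity. The magnitude of a policy effect is measured by the APE, which for period 1 is

$$\tau=\mathbb E[\beta\,\phi(W_{i1}\beta+V_i\gamma)].\tag{2}$$

Wooldridge and Zhu (2017) let $p$ exceed $n$ and debias an $l_1$-regularized pooled estimator on a selected set $A$. With $k$ important coefficients, their APE theorem requires $|A|=o_p((n/(k\log p))^{1/4})$. When $|A|$ is of order $k$, this allows $k$ to grow at most like $n^{1/5}$. We ask how large $k$ can be for any procedure that shares two features of theirs: the distribution of the controls is unknown, and serial dependence is unrestricted.

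For a coefficient in a cross section, the limit is $k\asymp\sqrt n/\log p$ (Cai and Guo, 2017; Cai, Guo, and Ma, 2023). A general way to tolerate a less accurate first step is higher-order orthogonality. It was developed by Waterman and Lindsay (1996), Robins et al. (2008), and Mackey, Syrgkanis, and Zadik (2018). Bonhomme, Jochmans, and Weidner (2024) give a construction for likelihood models that covers average effects, and Bonhomme et al. (2026) give one based on U-statistics for moment conditions. Moments orthogonal to order $q$ turn a first-step error $r$ into a bias $r^{q+1}$. The $T$ conditional means in (1) support order $T$ for the APE. Since $r\approx\sqrt{k/n}$, this suggests the threshold $k=n^{T/(T+1)}$.

Our main contribution is to show that this is not the statistical limit, although it is a barrier for two broad classes of procedures. We consider a scalar $W_{it}$ that moves between any two periods, $\beta$ bounded away from zero, a bounded index, and bounded sub-Gaussian controls with well-conditioned second moments. If $p$ is polynomial in $n$ and polynomially larger than $k^2$, the minimax rate is, up to logarithms,

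$$n^{-1/2}+(k/n)^{(T+2)/2}.\tag{3}$$

Statistical query procedures with polynomially many queries have error at least $(k/n)^{(T+1)/2}$, again up to logarithms. So do U-statistics with fixed kernels of order up to a multiple of $k^2/n$. With two periods, these procedures stop at $k=n^{2/3}$, while the statistical limit is $n^{3/4}$.

The difficult part is attaining (3). The first-step error cannot be made smaller, but we show that it can be made nearly normal. A probit model absorbs normal errors into its scale, even when their variance differs across units. This argument needs no independence or weak dependence among the controls.

The optimal estimator serves to show that our lower bound is sharp; it is not meant for empirical work. The statistical query bound is evidence of computational hardness, not a proof that all polynomial-time methods fail.

Section 2 states the model and Section 3 the estimators. Section 4 gives the results and compares them with earlier work. Section 5 concludes. The proofs are in Sections A and B.

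**Notation.** We write $|\cdot|_q$ for the $l_q$-norm, $\|\cdot\|_q$ for the $L^q$-norm, and $[x]_L$ for $x$ clipped to $[-L,L]$. Throughout, $T\ge2$, $K\geq1$, $a\in[1/2,1)$ and $\zeta\ge1$ are fixed, $n$ is large, and

$$k=\lfloor n^a\rfloor,\quad p=\lfloor n^\zeta\rfloor,\quad m=T+1,\quad \ell=\log n,\quad r=\ell^2\sqrt{k/n},\quad \varepsilon=\max\{r,k^{-1/(2m)}\}.$$

Positive constants $c,C$ depend only on $(T,K,a,\zeta)$ and may change between appearances. Both $x\lessapprox y$ and $x=\tilde O(y)$ mean $|x|\le\ell^Cy$. When this notation appears in a hypothesis, the exponents in the conclusion may depend on the exponent assumed. "With probability approaching one" is abbreviated w.p.a.1.

## 2 Correlated random effects probit

The units are i.i.d. copies of $(Y,X)$, where $Y\in[0,1]^T$ and $X=(W,V)$. The vector $W$ lies in $\mathbb R^T$. The row vector $V\in\mathbb R^p$ may contain a constant, functions of $W$, and time-invariant characteristics. Put $u_t=W_t\beta+V\gamma$. Let $\mathcal P_n$ be the set of laws that satisfy (1) and the following conditions.

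**Assumption 2.1.** $1/K\le|\beta|\le K$. Almost surely, $|V\gamma|\le K$, $|W_t|\le K$, and $|W_t-W_{t'}|\ge1/K$ for $t\ne t'$.

**Assumption 2.2.** $|V|_\infty\le K$. For every unit vector $e$, $\mathbb E\exp\{(Ve)^2/K^2\}\le2$ and $\mathbb E(Ve)^2\ge1/K$.

**Assumption 2.3.** For some set $S$ with $|S|\le k$, $|\gamma_{S^c}|_1\le k\sqrt{\log p/n}$.

Assumption 2.2 collects design conditions of the kind used in Lemma 4.1 and Assumption 4.3 of Wooldridge and Zhu (2017). The bounded index replaces their bound of one on the $l_1$-norm of the coefficients, which would make Assumption 2.3 automatic with $a=1/2$. The scalar regressor and the two lower bounds in Assumption 2.1 are restrictions that they do not impose.

## 3 Inference procedure

Split the units into five folds of size $n_0=\lfloor n/5\rfloor$. Let $\mathbb E_j$ denote the average over fold $j$.

### 3.1 Pooled quasi-maximum likelihood and interpolation

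Let $\lambda_n=C_0\sqrt{\log p/n}$, with $C_0$ a sufficiently large constant. Begin with the regularized pooled estimator

$$(\hat\beta,\hat\gamma)\in\arg\min_{\beta,\gamma}\ -\mathbb E_1\sum_t\big[Y_t\log\Phi(u_t)+(1-Y_t)\log\Phi(-u_t)\big]+\lambda_n(|\beta|+|\gamma|_1).\tag{4}$$

Put $\tilde u_t=W_t\hat\beta+[V\hat\gamma]_{K+1}$ and $\tilde R_t=(Y_t-\Phi(\tilde u_t))/\phi(\tilde u_t)$. Update the slope by differencing:

$$b=\hat\beta+\mathbb E_2\big[(\tilde R_2-\tilde R_1)/(W_2-W_1)\big].\tag{5}$$

If $|b|\notin[1/(2K),2K]$, set all estimators below to zero. Otherwise let $\hat u_t=W_tb+[V\hat\gamma]_{K+1}$ and $R_0=1$. For each unit, define $R_1,\dots,R_T$ by

$$Y_t=\sum_{j=0}^TR_j\,\Phi^{(j)}(\hat u_t)/j!,\qquad t=1,\dots,T.\tag{6}$$

For $j\ge1$, $\Phi^{(j)}/\phi$ is a polynomial of degree $j-1$. Thus (6) is polynomial interpolation at bounded, separated nodes, and its matrix has a uniformly bounded inverse. Differentiating the interpolant gives the *simple estimator*

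$$\hat\tau_0=\mathbb E_5\psi_0,\qquad \psi_0=b\sum_{j=0}^TR_j\,\Phi^{(j+1)}(\hat u_1)/j!.\tag{7}$$

To describe its bias, define Hermite polynomials by $\sum_jH_j(z;v)y^j/j!=\exp(zy-vy^2/2)$, for any real $v$. Let $\varrho_1,\dots,\varrho_T$ solve $\Phi^{(m)}(\hat u_t)/m!=\sum_{j=1}^T\varrho_j\Phi^{(j)}(\hat u_t)/j!$ for all $t$. Put

$$\kappa=b\Big[\frac{\Phi^{(m+1)}(\hat u_1)}{m!}-\sum_{j=1}^T\varrho_j\frac{\Phi^{(j+1)}(\hat u_1)}{j!}\Big],\qquad e^*=\frac{(b/\beta)\gamma-\hat\gamma}{r},\qquad \omega=\frac{1-(b/\beta)^2}{r^2}.$$

The weight $\kappa=\kappa(X)$ is known and bounded. The rescaled first-step errors $e^*$ and $\omega$ are unknown. Lemma A2 shows that the leading conditional bias of $\psi_0$ is $-r^m\kappa H_m(Ve^*;\omega)$.

### 3.2 Removing the leading bias

Let $\mathbb B=\{e:|e|_2\le1/\ell,\ |e|_1\le\sqrt k\}$. Let $\mathbb B_n$ consist of those $e\in\mathbb B$ with $|V_ie|\le1$ for all units in folds 3–5. Let $L_1,L_2,L_3$ be the powers of $\ell$ supplied by Lemma A3.

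**Definition.** Consider vectors indexed by the units in folds 3–5, whose entries are multiples of $1/n$ in $[-L_1,L_1]$. A *certificate* is a triple $(\mathcal T_n,\mathcal H_n,\mathcal Q_n)$ of nonempty sets of such vectors, with

$$\log|\mathcal T_n|\le L_1k\varepsilon^2,\qquad\log|\mathcal H_n|\le L_1\varepsilon^{-2},$$

that has the following property. Let $Z=Ve$ with $e\in\mathbb B_n$ and $\max_{\xi\in\mathcal T_n}|\mathbb E_3[\xi Z]|\le L_1^2\varepsilon$. Write $d_n(v)=\max_{h\in\mathcal H_n}|\mathbb E_4[h(Z^2-v)]|$. Then:

(a) $d_n(\mu q)\le L_2\varepsilon$ for some $q\in\mathcal Q_n$ and $|\mu|\le L_2$;

(b) $|\mathbb E_5[\kappa H_m(Z;v)]|\le L_3(\varepsilon+d_n(v))$ for all $v=\mu q+\mu'$ with $q\in\mathcal Q_n$, $|\mu|\le L_2$ and $|\mu'|\le2$.

There are finitely many candidate triples. For each, being a certificate is a semialgebraic condition on the observed $(V_i,\kappa(X_i))$. It involves neither the law of $X$ nor the outcomes in folds 3–5. Take the first certificate in a fixed ordering, and report $\hat\tau_0$ if there is none. Then choose measurable minimizers

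$$\hat e\in\arg\min_{e\in\mathbb B_n/2}\ \max_{\xi\in\mathcal T_n}\big|\mathbb E_3[\xi(R_1/r-Ve)]\big|,\tag{8}$$

$$\hat w\in\arg\min_w\ \max_{h\in\mathcal H_n}\big|\mathbb E_4\big[h\{R_2/r^2-2(V\hat e)R_1/r+(V\hat e)^2-w\}\big]\big|.\tag{9}$$

In (9), $w$ ranges over $\mu q+\mu'$ with $q\in\mathcal Q_n$, $|\mu|\le L_2$ and $|\mu'|\le1$. Our estimator is

$$\hat\tau=\mathbb E_5\psi,\qquad\psi=\psi_0-\kappa\sum_{j=0}^T\binom mjr^{m-j}R_j\,H_{m-j}(-V\hat e;\hat w).\tag{10}$$

**Some intuitions.** Relative to $r$, the data determine $\exp(k\varepsilon^2)$ linear functionals of $e^*$ to accuracy about $\varepsilon$. These are too few to recover $e^*$. If well chosen, however, they capture everything that makes $Ve^*$ non-normal. After (8), the residual $Z=V(e^*-\hat e)$ behaves like a normal variable with a unit-specific variance. That variance has low complexity, and (9) estimates it net of the scale error $\omega$. The remaining bias involves $H_m(Z;v)$, which has mean zero when $Z\sim\mathcal N(0,v)$.

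## 4 Theoretical results

The next proposition makes this intuition precise at the population level.

**Proposition 4.1.** *Let Assumption 2.2 hold, and let $\kappa$ be a function of $X$ with $|\kappa|\le C$. There are a finite set $\mathcal G$ of unit vectors and a finite set $\mathcal Q\ni1$ of functions of $X$ bounded by $\ell$, with*

$$\log|\mathcal G|\lessapprox k\varepsilon^2,\qquad\log|\mathcal Q|\lessapprox\varepsilon^{-2},$$

*for which the following holds. Put $\mathcal H=\{\kappa q_1\cdots q_m:q_i\in\mathcal Q\}$. Let $Z=Ve$, where $|e|_2\le1$, $|e|_1\le\sqrt k$ and $\max_{g\in\mathcal G}|g^\top e|\lessapprox\varepsilon$. Write $d(v)=\max_{h\in\mathcal H}|\mathbb E[h(Z^2-v)]|$. Then:*

*(a) $d(\mu q)\lessapprox\varepsilon$ for some $q\in\mathcal Q$ and $|\mu|\lessapprox1$;*

*(b) $|\mathbb E[\kappa H_m(Z;v)]|\lessapprox\varepsilon+d(v)$ whenever $v=\mu q+\mu'$ with $q\in\mathcal Q$ and $|\mu|+|\mu'|\lessapprox1$.*

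### 4.1 Asymptotic normality

Let $\mathcal L_1,\dots,\mathcal L_T$ be the Lagrange basis polynomials for the nodes $u_1,\dots,u_T$. Define the bounded random variable

$$\psi^*=\beta\phi(u_1)+\beta\sum_t\frac{(\phi\mathcal L_t)'(u_1)}{\phi(u_t)}\,(Y_t-\Phi(u_t)).$$

**Theorem 4.1.** *The following hold along every sequence of laws in $\mathcal P_n$.*

*(a) $\hat\tau-\tau=O_p\big(n^{-1/2}+\ell^C(k/n)^{(T+2)/2}\big)$.*

*(b) If $a<(T+1)/(T+2)$, then $\hat\tau=\mathbb E_5\psi^*+o_p(n^{-1/2})$, and $\hat\sigma^2:=\mathbb E_5(\psi-\hat\tau)^2=\operatorname{var}(\psi^*)+o_p(1)$. If also $\operatorname{var}(\psi^*)$ is bounded away from zero, then $\sqrt{n_0}(\hat\tau-\tau)/\hat\sigma\to_d\mathcal N(0,1)$.*

*(c) $\hat\tau_0-\tau=O_p\big(n^{-1/2}+\ell^C(k/n)^{(T+1)/2}\big)$. If $a<T/(T+1)$, the conclusions of (b) hold for $(\hat\tau_0,\psi_0)$.*

### 4.2 Lower bounds

Let $\mathcal P_n^{\rm loc}$ consist of the laws in $\mathcal P_n$ with binary outcomes, at most $k$ nonzero entries in $\gamma$, and $|\beta-1|+|\gamma|_2^2\le k\log p/n$. On this subclass, the known point $(\beta,\gamma)=(1,0)$ already has the accuracy guaranteed for (4)–(5).

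**Theorem 4.2.** *Suppose $\zeta>2a$ and $K$ exceeds a constant depending on $T$. For large $n$, every estimator $\tilde\tau$ satisfies*

$$\sup_{P\in\mathcal P_n^{\rm loc}}P\Big(|\tilde\tau-\tau|\ge c\big[n^{-1/2}+(k\log p/n)^{(T+2)/2}\big]\Big)\ge\frac14.$$

*Likewise, every estimator of $\beta$ has error at least $ck\log p/n$ with probability at least $1/4$ under some law in $\mathcal P_n^{\rm loc}$.*

Under these conditions, Theorems 4.1 and 4.2 show that $\tau$ is uniformly $\sqrt n$-estimable if and only if $a<(T+1)/(T+2)$.

We next restrict the procedure. A *statistic of order $D$* is a sum of fixed functions, each depending on at most $D$ units. This includes U-statistics of order $D$ with arbitrary kernels built from the pilot $(1,0)$.

A *statistical query procedure* has no direct access to the data. It adaptively submits functions $F(Y,X)\in[0,1]$. For each, it receives an arbitrary number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu=\mathbb EF$. This is the VSTAT$(n)$ model of Feldman et al. (2017), which abstracts methods based on sample moments and gradients.

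**Theorem 4.3.** *Let the conditions of Theorem 4.2 hold, and let $a>1/2$. For large $n$:*

*(a) Every statistic $\tilde\tau$ of order $D\le ck^2/n$ satisfies*

$$\sup_{P\in\mathcal P_n^{\rm loc}}\big[\mathbb E_P(\tilde\tau-\tau)^2\big]^{1/2}\ge c(k\log p/n)^{(T+1)/2}.$$

*(b) For every statistical query procedure with at most $n^{c\log n}$ queries, there are a law in $\mathcal P_n^{\rm loc}$ and admissible answers under which its error is at least $c(k/(n\ell^2))^{(T+1)/2}$ with probability at least $1/4$.*

Hence, when $T/(T+1)<a<(T+1)/(T+2)$, root-$n$ inference is possible, but neither class of procedures attains that rate.

### 4.3 Comparison with earlier results

Wooldridge and Zhu (2017) need stronger conditions for the APE than for a coefficient. In our class the minimax ranking is the opposite. By Lemma A1 and Theorem 4.2, the rate for $\beta$ is $k\log p/n$ for every $T$, whereas each additional period raises the threshold for $\tau$.

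The simple estimator applies the higher-order orthogonality principle of the papers cited in Section 1. Theorem 4.3(a) shows that U-statistic corrections around a fixed pilot cannot improve its exponent, even when their order grows polynomially. This does not conflict with Bonhomme et al. (2026), because the theorem bounds bias and variance together when $p\gg n$.

The lower bounds use established techniques. These are mixtures over sparse supports (Cai and Guo, 2017), moment matching along a hidden direction (Diakonikolas, Kane, and Stewart, 2017), pairwise correlations (Feldman et al., 2017), and projection onto functions of few observations (Brennan et al., 2021). Xie and Huang (2026) study computational barriers for linear functionals in sparse linear regression, where no panel length is involved.

That *most* projections resemble normal scale mixtures is classical (Diaconis and Freedman, 1984; Dasgupta, Hsu, and Verma, 2006). An estimation error is not a random direction. Proposition 4.1 instead covers *every* sparse direction that passes a short list of linear tests. Its proof uses Maurey's sampling argument (Pisier, 1981) and the idea of low-complexity gradients (Chatterjee and Dembo, 2016). Diakonikolas et al. (2024) previously applied Talagrand's comparison theorem to sub-Gaussian moment tensors, as we do in Lemma B1.

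## 5 Conclusion and future directions

Under Assumptions 2.1–2.3, with $K$ large and $\zeta>2a$, the sparsity exponent for root-$n$ inference on the APE can be raised to $(T+1)/(T+2)$ and no further. Statistical queries and low-order U-statistics cannot pass $T/(T+1)$.

We have not treated several time-varying regressors, including time effects, or units whose regressor barely moves. Our lower bounds use an unknown design and perfectly correlated errors. The thresholds with a known design or with serial independence may be different.

## A Main proofs

### Proof of Proposition 4.1

Put $s_0=\lceil\varepsilon^{-2}\rceil$ and $s=\lceil k\varepsilon^2\rceil$. Since $k\varepsilon^{2m}\ge1$ and $m\ge3$, we have $s_0^2\le Cs$.

**Step 1: The set $\mathcal Q$.** For $|S|\le4s_0$, consider the linear map from $(\mathbb R^p)^S$ to $L^2$ given by

$$(w_j)_{j\in S}\mapsto s_0^{-1/2}\sum_{j\in S}V_j\,(Vw_j).$$

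By the triangle inequality, the image of the Euclidean ball of radius 2 consists of functions with bounded sub-Gaussian norm. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values and $U_1,U_2,\dots$ the orthonormal left singular functions, both padded with zeros. Lemma B1 gives

$$\sum_{l\le s_0}\sigma_l^2=\frac1{s_0}\sum_{l\le s_0}\sum_{j\in S}|\mathbb E[U_lV_jV]|_2^2\lessapprox1.$$

Hence $\sigma_{s_0}\lessapprox\varepsilon$. Take an $\varepsilon$-net of the ball within the span of the first $s_0$ right singular vectors. Its image is an $\tilde O(\varepsilon)$-net of the image of the whole ball, with at most $(5/\varepsilon)^{s_0}$ elements. Clipping these at $\ell$ changes them by $o(1/n)$ in $L^2$. Let $\mathcal Q$ consist of the clipped nets for all $S$ and the constant 1. Then $\log|\mathcal Q|\lessapprox s_0$.

For weights $\pi\in[0,1/s_0]^p$ with $\sum_j\pi_j\le1$, define

$$\mathcal Q_\pi=\Big\{\sum_j\pi_jV_j(Vw_j):\sum_j\pi_j|w_j|_2^2\le1\Big\},$$

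$$N_\pi(F)=\max_{q\in\mathcal Q_\pi}\mathbb E[Fq]=\Big(\sum_j\pi_j|\mathbb E[FV_jV]|_2^2\Big)^{1/2}.$$

The set $\mathcal Q_\pi$ is compact and convex, and $N_\pi(F)\le C\|F\|_2$.

We claim that each $q\in\mathcal Q_\pi$ is within $\tilde O(\varepsilon)$ of $\mathcal Q$ in $L^2$. Include each $j$ in $S$ independently with probability $s_0\pi_j$, and put $\tilde q=s_0^{-1}\sum_{j\in S}V_j(Vw_j)$. The expectations of $|S|$, $s_0^{-1}\sum_{j\in S}|w_j|_2^2$ and $\|\tilde q-q\|_2^2$ are at most $s_0$, $1$ and $C/s_0$. By Markov's inequality, some realization is within four times all three bounds. This $\tilde q$ lies in one of the images above, which proves the claim. In particular,

$$N_\pi(F)\le\max_{q\in\mathcal Q}|\mathbb E[Fq]|+\tilde O(\varepsilon)\|F\|_2.\tag{11}$$

**Step 2: The set $\mathcal G$.** Let $\mathcal S$ consist of the vectors $(\sqrt k/s)\sum_{i=1}^sx_i$, where each $x_i$ is zero or a signed coordinate vector. Form a list of subspaces as follows. Include all coordinate subspaces of dimension $s$. For every $h_1,\dots,h_{s_0}\in\mathcal H$ and $e^{(1)},\dots,e^{(T)}\in\mathcal S$, also include

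$$\operatorname{span}\Big\{\mathbb E\Big[h_l\prod_{i\in I}(Ve^{(i)})\,V^\top\Big]:l\le s_0,\ I\subseteq\{1,\dots,T\}\Big\}.$$

The logarithm of the length of the list is $\tilde O(s+s_0^2)=\tilde O(s)$, and each subspace has dimension at most $Cs$. Let $\mathcal G$ be the union of minimal $1/2$-nets of their unit spheres. Then $\log|\mathcal G|\lessapprox k\varepsilon^2$. The hypothesis on $e$ gives, for some $1\le\Lambda\lessapprox1$,

$$|g^\top e|\le\Lambda\varepsilon|g|_2\quad\text{for every $g$ in a listed subspace.}\tag{12}$$

**Step 3: Reduction to flat vectors.** By (12), the $s$ largest entries of $e$ in absolute value have $l_2$-norm at most $\Lambda\varepsilon$. Every other entry is therefore at most $\Lambda/\sqrt k$ in absolute value. Setting the $s$ largest entries to zero preserves (12) with $2\Lambda$. It changes $d(v)$ and $\mathbb E[\kappa H_m(Z;v)]$ by $\tilde O(\varepsilon)$.

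We may thus assume that $\pi_j:=|e_j|/\sqrt k\le1/k'$ for all $j$, where $k'=\lfloor k/\Lambda\rfloor\ge s_0$. Note that $\sum_j\pi_j\le1$.

**Step 4: A Stein-type inequality.** Let $f(z)=\sum_{j=0}^Tf_j(X)z^j$. Suppose that all the $f_j$ lie in the span of the same $s_0$ elements of $\mathcal H$, and that $|f_j|\lessapprox1$. We show that

$$|\mathbb E[Zf(Z)]|\lessapprox\varepsilon+N_\pi(f'(Z)).\tag{13}$$

Draw $e^{(1)},\dots,e^{(T)}\in\mathcal S$ using independent summands $x_i$. Each summand equals the $j$th coordinate vector times $\operatorname{sign}(e_j)$ with probability $\pi_j$, and is zero otherwise. Write $\mathbb E_*$ for expectation over these draws. Then $\mathbb E_*e^{(i)}=e$ and $\operatorname{cov}_*(e^{(i)})\preceq\varepsilon^{-2}\operatorname{diag}(\pi)$.

Let $\bar f(z_1,\dots,z_T)$ be the symmetric function that is affine in each argument and satisfies $\bar f(z,\dots,z)=f(z)$. Its coefficients are constant multiples of the $f_j$. Hence the vector

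$$\tilde g=\mathbb E[\bar f(Ve^{(1)},\dots,Ve^{(T)})V^\top]=\sum_{I\subseteq\{1,\dots,T\}}\frac{(T-|I|)!}{T!}\,\mathbb E\Big[f^{(|I|)}(Z)\prod_{i\in I}\{V(e^{(i)}-e)\}\,V^\top\Big]$$

lies in a listed subspace. Also $\mathbb E_*\tilde g^\top e=\mathbb E[Zf(Z)]$. By independence and the covariance bound,

$$\mathbb E_*|\tilde g|_2^2\le C\sum_{i=0}^T\varepsilon^{-2i}\sum_{j_1,\dots,j_i}\pi_{j_1}\cdots\pi_{j_i}\big|\mathbb E[f^{(i)}(Z)V_{j_1}\cdots V_{j_i}V]\big|_2^2.$$

The term $i=0$ is $\tilde O(1)$. The term $i=1$ is $\varepsilon^{-2}N_\pi(f'(Z))^2$.

For $i\ge2$, fix $j_3,\dots,j_i$ and put $F=f^{(i)}(Z)V_{j_3}\cdots V_{j_i}$, so that $\|F\|_4\lessapprox1$. The vector $\pi$ is a convex combination of vectors $1_S/k'$ with $|S|\le k'$. Apply Lemma B1, after rescaling, to $U=FV_S$ and $U'=V_{S'}$. It gives

$$\sum_{j,j'}\pi_j\pi_{j'}|\mathbb E[FV_jV_{j'}V]|_2^2\le\max_{|S|,|S'|\le k'}\frac1{k'^2}\sum_{j\in S,\,j'\in S'}|\mathbb E[FV_jV_{j'}V]|_2^2\lessapprox\frac1k.$$

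Since $\varepsilon^{-2T}\le k$, we obtain $\mathbb E_*|\tilde g|_2\lessapprox1+\varepsilon^{-1}N_\pi(f'(Z))$. Now (12) yields (13).

**Step 5: Part (a).** Let $h$ lie in the convex hull of $\mathcal H\cup(-\mathcal H)$. Sampling from its convex weights gives an average $h'$ of $s_0$ signed elements of $\mathcal H$ with $\|h-h'\|_2\lessapprox\varepsilon$. Apply (13) to $f(z)=h'z$ and then replace $h'$ by $h$. For some $0<\mu\lessapprox1$ not depending on $h$,

$$\min_{q\in\mathcal Q_\pi}\mathbb E[h(Z^2-\mu q)]=\mathbb E[hZ^2]-\mu N_\pi(h)\le\ell^C\varepsilon.$$

By the minimax theorem, a single $q\in\mathcal Q_\pi$ satisfies this bound for all such $h$. Replacing it by a nearest element of $\mathcal Q$ proves (a).

**Step 6: Part (b).** Let $\mathcal H^{(i)}=\{\kappa q_1\cdots q_i:q_l\in\mathcal Q\}$. These sets increase with $i$ because $1\in\mathcal Q$. For $1\le j\le m$, put

$$\Gamma_j=\max_{h\in\mathcal H^{(m-j)}}|\mathbb E[hH_j(Z;v)]|.$$

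Then $\Gamma_1\lessapprox\varepsilon$ by (13), and $\Gamma_2\le d(v)$. For $j\ge3$, use the identities

$$H_j=zH_{j-1}-(j-1)vH_{j-2},\qquad\partial_zH_{j-1}=(j-1)H_{j-2}.$$

For $h\in\mathcal H^{(m-j)}$, the coefficients of $f(z)=hH_{j-1}(z;v)$ lie in the span of $h,hq,\dots,hq^{j-1}\in\mathcal H$. By (13) and (11),

$$|\mathbb E[hZH_{j-1}(Z;v)]|\lessapprox\varepsilon+\Gamma_{j-2}.$$

Also $|\mathbb E[hvH_{j-2}(Z;v)]|\lessapprox\Gamma_{j-2}$. Thus $\Gamma_j\lessapprox\varepsilon+\Gamma_{j-2}$, and induction proves (b). □

### Proof of Theorem 4.1

Condition on folds 1–2 and on all covariates. By Lemmas A1 and A3, w.p.a.1 we have $b/\beta>0$, $|\omega|\le1$ and $e^*\in\mathbb B_n/2$, and a certificate exists. Work on this event. The outcomes in folds 3–5 remain independent across units, and the $R_j$ are bounded.

*Fold 3.* By Lemma A2, $R_1/r$ has conditional mean $Ve^*+O(r^2)$. By Hoeffding's inequality and a union bound, w.p.a.1 the criterion in (8) at $e^*$ is at most

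$$CL_1r^{-1}\sqrt{L_1k\varepsilon^2/n}+CL_1r^2\le L_1^2\varepsilon/2.$$

The same bound holds at the minimizer $\hat e$. Therefore the certificate applies to $Z=V(e^*-\hat e)$.

*Fold 4.* Condition also on fold 3. The expression in braces in (9) has conditional mean $Z^2-\omega-w+O(r)$, and its noise does not depend on $w$. Hoeffding's inequality shows that w.p.a.1, uniformly in $w$, the criterion differs from $d_n(w+\omega)$ by

$$\tilde O\big(r+r^{-2}\varepsilon^{-1}n^{-1/2}\big).$$

Property (a) of the certificate supplies the feasible point $w=\mu q-\omega$. Consequently $v=\hat w+\omega$ satisfies $d_n(v)\lessapprox\varepsilon+r^{-2}\varepsilon^{-1}n^{-1/2}$.

*Fold 5.* Condition also on fold 4. By (16), property (b) and $m\ge3$, the conditional mean of $\hat\tau$ differs from $\mathbb E_5[\beta\phi(u_1)]$ by

$$\tilde O\big(r^m\varepsilon+(r/\varepsilon)n^{-1/2}\big).\tag{14}$$

The function $\psi$ is affine in $Y$. By Lagrange interpolation, the slopes of $\psi_0$ are those of $\psi^*$ with $(b,\hat u)$ in place of $(\beta,u)$. The correction in (10) changes them by $\tilde O(r)$. So the slopes of $\psi$ and $\psi^*$ differ by $\tilde O(r)$ uniformly over fold 5. Chebyshev's inequality then shows that $\hat\tau-\mathbb E_5\psi^*$ is bounded by (14) plus $o_p(n^{-1/2})$.

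If $a\ge m/(m+1)$, then $\varepsilon=r$ and $n^{-1/2}\le r^{m+1}$, so (14) is $\tilde O(r^{m+1})$.

If $a<m/(m+1)$, then $\varepsilon=k^{-1/(2m)}$. Put $x=\{m-(m+1)a\}/(2m)>0$. We have $r/\varepsilon\lessapprox n^{-x}$ and $\sqrt n\,r^m\varepsilon\lessapprox n^{-(m-1)x}$, so (14) is $o(n^{-1/2})$.

This proves (a) and the expansion in (b). Since $\psi^*$ is bounded with mean $\tau$, and $\max|\psi-\psi^*|=o_p(1)$ over fold 5, the rest of (b) follows from the law of large numbers and Lindeberg's theorem. For (c), repeat the argument for fold 5 with the bias $O(r^m)$ given by (15). □

### Proof of Theorem 4.2

Use the laws in Lemma A4 with $\rho^2=c_1k\log p/n$ and $\vartheta=\rho$. Let $\bar P$ be the average of $P_S^{\otimes n}$ over $S$. By (17) and (18), if $c_1$ is small enough,

$$1+\chi^2(\bar P,P_0^{\otimes n})=\mathbb E_{S,S'}(1+\chi_{SS'})^n\le\mathbb E\exp(Cc_1J\log p)\to1.$$

Thus the total variation distance between $\bar P$ and $P_0^{\otimes n}$ tends to zero. The values of $\tau$ differ by $\rho^{m+1}$, and those of $\beta$ by at least $c\rho^2$. Le Cam's two-point argument gives the bounds involving $k$.

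For the term $n^{-1/2}$, take the construction of $P_0$ with slope $1$ and with slope $1+c_2n^{-1/2}$. The $T+1$ cell probabilities are positive and smooth in the slope, so the product laws have total variation distance $O(c_2)$. The APE has derivative $T^{-1}\sum_{t=1}^T(1-t^2)\phi(t)<0$ at slope 1. Le Cam's argument applies again for small $c_2$. Taking the larger of the two bounds completes the proof. □

### Proof of Theorem 4.3

Use Lemma A4 with $\vartheta=\vartheta_0$. Write $\tau_0$ for the APE under $P_0$.

(a) Take $\rho^2=c_1k\log p/n$ with $c_1$ small. Let $L_{S,i}$ be $L_S$ evaluated at unit $i$, and expand

$$\prod_iL_{S,i}=\sum_{I\subseteq\{1,\dots,n\}}\ \prod_{i\in I}(L_{S,i}-1).$$

Under $P_0^{\otimes n}$, terms with different $I$ are orthogonal. Terms with $|I|>D$ are orthogonal to every statistic of order $D$. The sum of the remaining terms, averaged over $S$, has squared norm

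$$\mathbb E_{S,S'}\sum_{j\le D}\binom nj\chi_{SS'}^j.$$

On the event $J\le k^2/n$, (17) gives $n\chi_{SS'}\le C(c_1\log p+1)J$. By (18), this event contributes at most $1+o(1)$. Its complement contributes at most $C(Cn)^D(Cn^{-\nu})^{k^2/n}$, which is $o(1)$ when $D\le\nu k^2/(2n)$. The norm is therefore at most 2.

Suppose $\tilde\tau$ has root mean squared error at most $x$ under all these laws. The Cauchy–Schwarz inequality gives $|\mathbb E_{\bar P}\tilde\tau-\tau_0|\le2x$. Also $|\mathbb E_{\bar P}\tilde\tau-\tau_0-\vartheta_0\rho^m|\le x$. Hence $x\ge\vartheta_0\rho^m/3$.

(b) Take $\rho^2=k/(n\ell^2)$. Since $a>1/2$, (17) gives $\chi_{SS'}\le1/(4n)$ whenever $J\le\ell$.

Fix a query $F$, with mean $\mu_0$ under $P_0$ and $\mu_S$ under $P_S$. If $\mu_0$ is an inadmissible answer under $P_S$, then

$$0<\operatorname{var}_{P_0}(F)\le\mu_0(1-\mu_0)\le\mu_S(1-\mu_S)+|\mu_S-\mu_0|\le2n(\mu_S-\mu_0)^2.$$

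Let $\mathcal A$ be the set of such $S$ for which $\mu_S-\mu_0$ has a given sign, and suppose it has probability $\alpha>0$. Apply the Cauchy–Schwarz inequality to $F-\mu_0$ and the average of $L_S-1$ over $\mathcal A$. This gives

$$\frac1{2n}\le\frac1{|\mathcal A|^2}\sum_{S,S'\in\mathcal A}\chi_{SS'}\le\frac1{4n}+\frac{C\,\mathbb P(J>\ell)}\alpha.$$

Thus $\alpha\le Cn(Cn^{-\nu})^\ell$.

Run the procedure with every query answered by its mean under $P_0$. By a union bound, all these answers are admissible under $P_S$ for a fraction $1-o(1)$ of the sets $S$, whatever the internal randomization. The output is at distance at least $\vartheta_0\rho^m/2$ from one of $\tau_0$ and $\tau_0+\vartheta_0\rho^m$. The claim follows. □

**Lemma A1.** *Along every sequence in $\mathcal P_n$, $b-\beta=O_p(k\log p/n)$. W.p.a.1, $b/\beta>0$, $|\omega|\le1$ and $e^*\in\mathbb B_n/2$.*

**Proof.** We adapt the argument of Negahban et al. (2012). Let $\theta=(\beta,\gamma)$, and add the index of $\beta$ to the set $S$ in Assumption 2.3. The coordinates of the score at $\theta$ are bounded and centered. Their averages are thus at most $\lambda_n/2$ in absolute value w.p.a.1.

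Let $\mathcal R(x)$ be the first-order Taylor remainder of the sample loss at $\theta$ in direction $x$. By convexity, every $x$ on the segment from $0$ to $\hat\theta-\theta$ satisfies

$$0\le\mathcal R(x)\le\tfrac32\lambda_n|x_S|_1-\tfrac12\lambda_n|x_{S^c}|_1+2k\lambda_n^2.$$

Suppose such an $x$ has $|x|_2=\delta:=C_1\sqrt k\lambda_n$, where $C_1\ge1$. Then $|x|_1\le10\sqrt k\delta$ and $\mathcal R(x)\le5\delta^2/C_1$.

The true index is bounded, and the loss has positive second derivative. Hence, for any fixed $M$ and large $n$,

$$\mathcal R(x)\ge c\,\delta^2\,\mathbb E_1\sum_t\min\big\{((W_t,V)x/\delta)^2,M^2\big\}.$$

The separation of $W_1$ from $W_2$ and Assumption 2.2 imply $\sum_t\mathbb E((W_t,V)y)^2\ge c$ for all unit vectors $y$. By sub-Gaussianity, the truncated expectation is also at least $c$ when $M$ is large. Symmetrization and contraction bound its sampling error by $O_p(\sqrt{k\log p/n})$, uniformly over $|y|_1\le10\sqrt k$. So $\mathcal R(x)\ge c\delta^2$ w.p.a.1, which is a contradiction for large $C_1$. Therefore

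$$|\hat\theta-\theta|_2=O_p(\sqrt k\lambda_n),\qquad|\hat\theta-\theta|_1=O_p(k\lambda_n).$$

Next, $\tilde R_t$ has conditional mean $u_t-\tilde u_t+O((u_t-\tilde u_t)^2)$. Differencing in (5) removes the time-constant part. Hence $b-\beta=O_p(n^{-1/2}+k\lambda_n^2)=O_p(k\log p/n)$, and $\omega=o_p(1)$.

The assumptions imply $|\gamma|_2\le C$ and $|\gamma|_1\le C\sqrt k$. It follows that $|e^*|_2=o_p(1/\ell)$ and $|e^*|_1=o_p(\sqrt k)$. Finally, $e^*$ is independent of folds 3–5, so a sub-Gaussian union bound gives $\max_i|V_ie^*|\le1/2$ there w.p.a.1. □

**Lemma A2.** *Treat $b,\hat\gamma,\hat e,\hat w$ as fixed. Suppose $b/\beta>0$, $|\omega|\le1$ and $|Ve^*|\le1$. Then $\mathbb E(R_j\mid X)=r^jH_j(Ve^*;\omega)+O(r^m)$ for $j\le T$, and*

$$\mathbb E(\psi_0\mid X)=\beta\phi(u_1)-r^m\kappa H_m(Ve^*;\omega)+O(r^{m+1}).\tag{15}$$

*If also $|V\hat e|+|\hat w|\lessapprox1$, then*

$$\mathbb E(\psi\mid X)=\beta\phi(u_1)-r^m\kappa H_m\big(V(e^*-\hat e);\omega+\hat w\big)+\tilde O(r^{m+1}).\tag{16}$$

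**Proof.** The hypotheses imply $|V\hat\gamma|\le K+1$, so $\hat u_t+rVe^*=(b/\beta)u_t$. Put $\Psi(u,v)=\Phi(u/\sqrt{1-v})$. Then

$$\Phi(u_t)=\Psi(\hat u_t+rVe^*,r^2\omega),\qquad\beta\phi(u_1)=b\,\partial_u\Psi(\hat u_1+rVe^*,r^2\omega).$$

Since $\partial_v\Psi=-\frac12\partial_u^2\Psi$, Taylor's theorem gives, for $i=0,1$,

$$\partial_u^i\Psi(u+rVe^*,r^2\omega)=\sum_{j=0}^mr^jH_j(Ve^*;\omega)\,\Phi^{(j+i)}(u)/j!+O(r^{m+1}).$$

The case $i=0$ and (6) yield $\mathbb E(R_j\mid X)=r^jH_j+\varrho_jr^mH_m+O(r^{m+1})$ for $1\le j\le T$. Substituting this in (7) and comparing with the case $i=1$ proves (15). Then (16) follows from the addition formula

$$H_m(z+z';v+v')=\sum_{j=0}^m\binom mjH_j(z;v)H_{m-j}(z';v').\qquad\square$$

**Lemma A3.** *There are powers $L_1,L_2,L_3$ of $\ell$, depending only on $(T,K,a,\zeta)$, such that a certificate exists w.p.a.1 along every sequence in $\mathcal P_n$.*

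**Proof.** Condition on folds 1–2 and apply Proposition 4.1 to the true law of $X$. Let $\Sigma=\mathbb E[V^\top V]$, and put $\xi_g=[V\Sigma^{-1}g]_\ell$ for $g\in\mathcal G$. Then $\mathbb E[\xi_gVe]=g^\top e+o(1/n)$ uniformly over $e\in\mathbb B$.

Form $\mathcal T_n$, $\mathcal H_n$ and $\mathcal Q_n$ by evaluating $\{\xi_g\}$, $\mathcal H$ and $\mathcal Q$ on folds 3–5 and rounding to the grid. Rounding changes every average below by $\tilde O(1/n)$. Choose $L_1$ to meet the bounds on entries and cardinalities.

Apply Lemma B2 to the functions $\xi_g$ and $hq$, for $h\in\mathcal H$ and $q\in\mathcal Q$. W.p.a.1, each of

$$\mathbb E_3[\xi_gZ],\qquad\mathbb E_4[h(Z^2-v)],\qquad\mathbb E_5[\kappa H_m(Z;v)]$$

is within $\tilde O(r)(1+|\mu|+|\mu'|)^m$ of its population value. This holds simultaneously for all $e\in\mathbb B_n$ and $v=\mu q+\mu'$.

Since $r\le\varepsilon$, the hypothesis in the definition of a certificate implies $\max_g|g^\top e|\lessapprox\varepsilon$. Proposition 4.1(a) now gives property (a) for a suitable $L_2$. Given $L_2$, Proposition 4.1(b) gives property (b) for a suitable $L_3$. □

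For the last lemma, form $k$ disjoint blocks of $\lfloor(p-1)/k\rfloor$ coordinates from $\{2,\dots,p\}$. Let $S$ and $S'$ independently pick one uniformly distributed coordinate from each block. Put $J=|S\cap S'|$ and $\nu=\zeta-2a$.

**Lemma A4.** *Under the conditions of Theorem 4.2, there is a constant $\vartheta_0>0$ with the following property. Let $k^{-2}\le\rho^2\le k\log p/(2n)$ and $\rho\le\vartheta\le\vartheta_0$. There are laws $P_0$ and $P_S$ in $\mathcal P_n^{\rm loc}$, with slopes $(1+\rho^2)^{-1/2}$ and $1$, such that $\tau(P_S)-\tau(P_0)=\vartheta\rho^m$. The ratios $L_S=dP_S/dP_0$ satisfy*

$$0\le\chi_{SS'}:=\mathbb E_{P_0}[L_SL_{S'}]-1\le C\big(\rho^2J/k+\vartheta^2J^2/k^2\big).\tag{17}$$

*Moreover, for $x\ge0$,*

$$\mathbb E\exp(xJ)\le\exp\{Cn^{-\nu}\exp(x)\},\qquad\mathbb P(J\ge x)\le(Cn^{-\nu})^x.\tag{18}$$

**Proof.** The bounds (18) hold because $J$ is binomial with mean at most $Cn^{-\nu}$.

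*Step 1: A basis.* Define $F_0=1$, $F_t(x)=\Phi(t+x)$ for $1\le t\le T$, and $F_m(x)=T^{-1}\sum_t\phi(t+x)$. We claim that the matrix $[F_l^{(j)}(0)]_{0\le l,j\le m}$ is invertible.

Suppose $\sum_j\alpha_jF_l^{(j)}(0)=0$ for all $l$. Then $\alpha_0=0$, and $\sum_{j\ge1}\alpha_j\Phi^{(j)}=Q\phi$ for a polynomial $Q$ of degree at most $T$ that vanishes at $1,\dots,T$. So $Q(x)=\alpha\prod_t(x-t)$ for some $\alpha$. The equation for $l=m$ becomes

$$\alpha\sum_t(-1)^{T-t}(t-1)!\,(T-t)!\,\phi(t)=0.$$

The first term dominates the others because $\phi(1)>\sum_{t\ge2}\phi(t)$. Hence $\alpha=0$, which proves the claim.

The span of the $F_l$ therefore has a basis $\tilde F_j(x)=x^j+O(|x|^{m+1})$, $0\le j\le m$. All its members have bounded derivatives.

*Step 2: Exact matching.* Let $Z$ be a sum of $k$ independent uniform signs divided by $\sqrt k$, and let $N\sim\mathcal N(0,1)$. We seek

$$f(z)=1\{|z|\le1/\rho\}+1\{|z|\le1\}\sum_{i=0}^m\alpha_iz^i$$

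such that

$$\mathbb E[f(Z)F_l(\rho Z)]=\mathbb EF_l(\rho N)+\vartheta\rho^m1\{l=m\},\qquad 0\le l\le m.\tag{19}$$

Put $G_j(z)=\rho^{-j}\tilde F_j(\rho z)$. For certain constants $\lambda_j$, (19) is equivalent to

$$\sum_i\alpha_i\,\mathbb E[1\{|Z|\le1\}Z^iG_j(Z)]=\lambda_j\vartheta\rho^{m-j}+\mathbb EG_j(N)-\mathbb E[1\{|Z|\le1/\rho\}G_j(Z)].$$

The matrix on the left converges to the Gram matrix of the monomials under the normal density on $[-1,1]$, which is invertible. Both $G_j$ and its fourth derivative are bounded by $C(1+|z|)^m$. Replacing the signs by normal variables one at a time gives $\mathbb EG_j(N)-\mathbb EG_j(Z)=O(1/k)$. The truncation contributes $O(\rho)$.

So there is a solution with $\alpha_i=O(\vartheta)$. For small $\vartheta_0$, we have $1/2\le f\le3/2$ on $|z|\le1/\rho$, and $\|f(Z)-1\|_2\le C\vartheta$. The equation for $j=1$ also gives $\mathbb E[Zf(Z)]=O(\rho)$.

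*Step 3: The laws.* Let $W$ be a uniform random permutation of $(1,\dots,T)$ and let $\upsilon\sim\mathcal N(0,1)$. Take $W$, $V$ and $\upsilon$ independent, and set

$$Y_t=1\{W_t\beta+V\gamma+\upsilon>0\}.$$

Under $P_0$, $V_1=1$, the other coordinates of $V$ are independent uniform signs, and $\gamma=0$. Put $Z_S=k^{-1/2}\sum_{j\in S}V_j$. Under $P_S$, $V$ has density $f(Z_S)$ relative to its law under $P_0$, and $V\gamma=\rho Z_S$.

This density integrates to one by (19). It is at most $3/2$, and it is at least $1/2$ outside an event of probability at most $\rho^2$. Assumption 2.2 follows. Also $|V\gamma|\le1$, so the laws lie in $\mathcal P_n^{\rm loc}$.

Since $\mathbb E\Phi(u+\rho N)=\Phi(u/\sqrt{1+\rho^2})$, differentiation gives $\tau(P_0)=\mathbb EF_m(\rho N)$. By (19), $\tau(P_S)-\tau(P_0)=\vartheta\rho^m$.

*Step 4: Correlations.* Given $W$, the vector $Y$ is determined by $M=\sum_tY_t$. Under $P_S$, the probability that $M=j$ given $X$ is $\mathsf p_j(\rho Z_S)$. Here each $\mathsf p_j$ is a difference of consecutive members of the list $0,F_1,\dots,F_T,1$. Under $P_0$, this probability is $\bar{\mathsf p}_j=\mathbb E\mathsf p_j(\rho N)\ge c$. Thus

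$$L_S=f(Z_S)\,\mathsf p_M(\rho Z_S)/\bar{\mathsf p}_M,\qquad|L_S-f(Z_S)|\le C\rho(1+|Z_S|).$$

By (19), $\mathbb E_{P_0}(L_S\mid M)=1$.

For fixed $M$, expand $L_S$ in products of the signs indexed by $S$. By symmetry, each coefficient depends only on the degree of the product. Let $w_j$ be the sum of the squared coefficients of degree $j$, averaged over $M$. Then

$$\chi_{SS'}=\sum_{j=1}^kw_j\binom Jj\Big/\binom kj.$$

We have $w_1=\mathbb E_{P_0}[\mathbb E_{P_0}(L_SZ_S\mid M)^2]\le C\rho^2$ and $\sum_{j\ge1}w_j=\|L_S-1\|_2^2\le C\vartheta^2$. Since $\binom Jj/\binom kj\le(J/k)^j$, (17) follows. □

## B Additional lemmas

**Lemma B1.** *Let $V$ satisfy Assumption 2.2. Let $U,U'\in\mathbb R^d$ be random row vectors with $\|Ux\|_2\le|x|_2$ and $\|U'x\|_4\le|x|_2$ for all $x$. Under any dependence among $U$, $U'$ and $V$,*

$$\sum_{i,j\le d}|\mathbb E[U_iU_j'V]|_2^2\le Cd\log(2d).$$

**Proof.** We use two known results, with $N\sim\mathcal N(0,I_p)$.

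The first is Talagrand's comparison theorem: $\|\mathsf s(V)\|_4\le CK\,\mathbb E\mathsf s(N)$ for every seminorm $\mathsf s$ (Vershynin, 2018, Section 8.6; Diakonikolas et al., 2024, display (3)). No centering is needed, since $V$ may be multiplied by an independent sign.

The second states that for $d\times d$ matrices $M_l$,

$$\mathbb E\Big\|\sum_lN_lM_l\Big\|_{\rm op}\le\sqrt{2\sigma^2\log(2d)},$$

where $\sigma^2$ is the larger of $\|\sum_lM_lM_l^\top\|_{\rm op}$ and $\|\sum_lM_l^\top M_l\|_{\rm op}$ (Tropp, 2015, Theorem 4.1.1).

Take $d\times d$ matrices $B_1,\dots,B_p$ whose squared Frobenius norms sum to one. Put

$$A=\sum_lB_lB_l^\top+I/d,\qquad A'=\sum_lB_l^\top B_l+I/d,\qquad M_l=A^{-1/2}B_lA'^{-1/2}.$$

Both $A$ and $A'$ have trace 2, and their inverses are at most $dI$. Hence $\sum_lM_lM_l^\top\preceq dI$ and $\sum_lM_l^\top M_l\preceq dI$. Diagonalizing $A$ and $A'$ shows that the $L^2$-norm of $|UA^{1/2}|_2$ and the $L^4$-norm of $|U'A'^{1/2}|_2$ are at most $\sqrt2$. Hölder's inequality and the two cited results give

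$$\mathbb E\sum_lV_l\,UB_lU'^\top\le\mathbb E\Big[|UA^{1/2}|_2\,|U'A'^{1/2}|_2\,\Big\|\sum_lV_lM_l\Big\|_{\rm op}\Big]\le C\sqrt{d\log(2d)}.$$

Taking the supremum over $(B_l)$ proves the lemma. □

**Lemma B2.** *Let Assumption 2.2 hold. Let $\mathcal F$ be a fixed finite set of functions of $X$, bounded by $L\lessapprox1$, with $\log|\mathcal F|\lessapprox k$. W.p.a.1,*

$$|(\mathbb E_i-\mathbb E)[F\cdot(Ve)^j]|\lessapprox r$$

*for all $i\in\{3,4,5\}$, $F\in\mathcal F$, $0\le j\le m$ and $e\in\mathbb B_n$.*

**Proof.** First replace $Ve$ by $[Ve]_1$ and take the supremum over $e\in\mathbb B$. For fixed $F$ and $j$, symmetrization and contraction bound its expectation by $CL\sqrt{k\log p/n}$. The bounded differences inequality and a union bound add at most $CL\sqrt{(\log|\mathcal F|+\ell)/n}$.

For $e\in\mathbb B_n$, clipping does not change the sample averages. It changes the expectations by $o(1/n)$, because $|e|_2\le1/\ell$ and $V$ is sub-Gaussian. □
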